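# Exact Convex Phase Retrieval in Multiple Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the second level of the Lasserre hierarchy solves Fourier phase retrieval exactly, for every object and in every dimension. No mask, reference, dominant pixel or genericity assumption on the object is needed. The relaxation is feasible exactly when the data come from an object. For almost every linear objective in the phase current, its optimal second-moment matrix is unique and has rank one, and the objective can also be chosen deterministically. The same program recovers a solution for every compactly supported square-integrable object, where no polynomial is available to factor. For almost every discrete object, the error under noise is linear in the noise level. The first level, PhaseLift, fails for all such objectives even on objects with one overwhelmingly bright pixel. The proof shows that degree-four positivity attaches a probability law to the order of vanishing at each complex zero of the diffraction pattern, and that this law is constant along each zero sheet.

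## 1. Introduction

### 1.1. Problem Introduction

A far-field detector records the squared modulus of the Fourier transform $X$ of an object $x$. Phase retrieval is the problem

$$\text{find } x\in H \quad\text{such that}\quad |X(\omega)|^2=y(\omega)\quad(\omega\in U). \tag{PR}$$

We treat two settings, writing $j$ for the imaginary unit.

**Discrete.** Here $H=\mathbb C^{n_1\times\dots\times n_d}$ has dimension $N$, and $X(p)=\sum_{0\le k<n}x_ke^{jk\cdot p}$. The set $U$ is the uniform grid with $2n_i-1$ points per period along axis $i$, so there are $M<2^dN$ samples. The data may be any nonzero real array. We write $Y$ for its interpolating trigonometric polynomial, with frequencies $|k_i|<n_i$.

**Continuous.** Here $H=L^2(B)$ with $B=\prod_i[-b_i,b_i]$, and $X(p)=\int_Bx(t)e^{jt\cdot p}dt$. We assume that the data come from a nonzero object, and write $Y$ for their entire extension. The set $U$ is any open ball on whose closure $Y>0$.

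Along each axis, the autocorrelation encoded by $Y$ is twice as wide as any solution. In the continuous setting this is the Titchmarsh–Lions theorem [17]. We therefore take the box to be *tight*: its widths are half those of the autocorrelation. This removes only the translation ambiguity.

### 1.2. Performance Criteria and Prior Art

We ask three things of a method.

- **C1: Plain data.** It uses one diffraction pattern, with no mask or reference.
- **C2: Every object.** It solves every solvable instance, in every dimension.
- **C3: Convexity.** It is a convex program, of polynomial size in the discrete setting.

| Method | Plain data | Objects covered | Convex |
|---|---|---|---|
| Coded PhaseLift [2, 3] | No | Each fixed discrete object, with high probability | Yes |
| Semidefinite spectral factorization [4] | Yes | All discrete objects, $d=1$ | Yes |
| Polynomial factorization [8–11] | Yes | All discrete objects | No |
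| Fast Phase Retrieval, as stated in [1] | Yes | Schwarz objects | No |
| This work | Yes | All discrete and continuous objects | Yes |

*Table 1. Guarantees for exact data.*

Brabec, Trajtenberg-Mills, Daniel and Englund [1] treat (PR) as a multiplicative Cousin problem. They propose a nearly linear-time method for *Schwarz objects*, in which one pixel is at least twice as large as the transform of all the others at every real frequency. They also remark that the Lasserre hierarchy should eventually solve any uniquely solvable instance, but set it aside because of its cost and because lifting generally fails on plain Fourier data. We determine the level that is needed. It is two, whatever the size and dimension, and unique solvability is unnecessary.

Existing guarantees for PhaseLift [2, 3] use random masks. Without masks, hidden convexity is known in one dimension [4]. The reduction from two dimensions to one in [5] ends in a combinatorial search. To our knowledge, no method meeting C1–C3 was known.

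The link between ambiguities and factorization is classical [6, 7, 16], as are algorithms that track zero sheets [8, 9]. In particular, polynomial-time solvability for exact discrete data already follows from polynomial factorization, and we do not claim it as new. Our use of logarithmic derivatives and their residues follows Ruppert [10] and Gao [11]. Reasoning about moment functionals as if they were expectations is standard [15], and the identity (1.1) below is the partial transpose familiar from entanglement tests [14]. The new point is that a general-purpose relaxation, which is told nothing about zeros or factors, performs the factorization by itself.

### 1.3. Paper Organization

Section 2 describes the program, states the results, and derives exactness from one local and one global theorem. These are proved in Sections 3 and 4. Section 5 treats noise, discretization, and the failure of the first level.

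### 1.4. Mathematical Notation

Let $\Sigma\subset H$ be the solution set of (PR). All solutions have the same energy $\rho=\|x\|^2$. Put $X^*(p)=\overline{X(\bar p)}$, so that (PR) reads $XX^*=Y$. The *twin* of $x$ is its conjugate reflection.

**Zero sheets.** We regard $Y$ as a function on $\mathbb C^d$, or on $\mathbb C^d/2\pi\mathbb Z^d$ in the discrete setting. In the latter case it is a Laurent polynomial in $z_i=e^{jp_i}$. A *sheet* $Z$ is an irreducible component of $\{Y=0\}$. It has a multiplicity $m_Z$ and a complex conjugate sheet $Z^*$ of the same multiplicity. Discrete sheets correspond to irreducible factors of $Y$. We call $Y$ *squarefree* if every $m_Z=1$.

A *transversal* of $Z$ is a pair $(p,\xi)$, where $p\in Z$ is a smooth point of $\{Y=0\}$ and $\xi\in\mathbb C^d$ is not tangent to $Z$ at $p$. We use three standard facts [18]:

- There are at most countably many sheets.
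- The transversals of a sheet form a connected complex manifold.
- Divisibility of holomorphic functions is decided by their orders along irreducible hypersurfaces.

**Moment functionals.** The letter $\ell$ denotes a continuous linear functional of $x$. Examples are $X(p)$ and its derivatives in $p$. Set

$$\mathcal Q=\operatorname{span}\{1,\ \ell_1\bar\ell_2\},\qquad \mathcal Q'=\operatorname{span}\{\ell_1\ell_2\}.$$

A *level-two functional* is a linear functional $L$ on the span of the functions $1$, $\ell_1\bar\ell_2$ and $\ell_1\ell_2\bar\ell_3\bar\ell_4$ that commutes with conjugation and satisfies

$$L[1]=1,\qquad L[|\ell|^2]\ge0,\qquad L[|q|^2]\ge0\quad(q\in\mathcal Q\cup\mathcal Q').$$

Its value on a product must be bounded by a constant times $\prod\|\ell_i\|$, which is automatic in finite dimension. Its *second moment* is the positive operator $R(L)=L[xx^*]$.

Both $\mathcal Q$ and $\mathcal Q'$ carry the semi-inner product $L[q\overline{q'}]$ and the seminorm $\|\cdot\|_L$. They are linked by

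$$\|\ell_1\bar\ell_2\|_L=\|\ell_1\ell_2\|_L. \tag{1.1}$$

We write $q\equiv q'$ when $\|q-q'\|_L=0$. By Cauchy–Schwarz, $q\in\mathcal Q$ satisfies $q\equiv0$ if and only if $L[qq']=0$ for all $q'\in\mathcal Q$.

We call $L$ *feasible* if $|X(\omega)|^2\equiv y(\omega)$ for all $\omega\in U$. These are linear constraints on $L$. Every solution $x$, and every probability measure $\mu$ on $\Sigma$, defines a feasible functional, which we denote by the same letter.

In the discrete setting this is the second level of the real Lasserre hierarchy [12], averaged over the global phase. It has semidefinite blocks of orders $N$, $N^2+1$ and $N(N+1)/2$. It differs from the Hermitian hierarchy of [13], which omits the block for $\mathcal Q$.

## 2. The Convex Phase Retrieval Algorithm

### 2.1. Mathematical Motivation

Solving $XX^*=Y$ means dividing the zeros of $Y$ between $X$ and $X^*$. At a simple zero $p$, the quadratic form

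$$\sigma(p)=\frac{X^*(p)\,\partial_\xi X(p)}{\partial_\xi Y(p)}$$

equals $1$ on solutions that vanish at $p$, and $0$ on all other solutions. Identity (1.1) forces $L[\sigma(p)]$ to lie in $[0,1]$ for every feasible $L$.

This quantity is also holomorphic along the sheet. It therefore solves a Schwarz problem with zero imaginary part, and is constant. So a feasible functional makes one random choice per sheet, consistently over the whole sheet.

These probabilities are the residues of $L[X^*\nabla X]/Y$. An objective that is linear in this field is linear in the probabilities, and is minimized when every choice is certain.

### 2.2. Algorithm Description

Define

$$G_L(p)=L[X^*(p)\nabla X(p)],\qquad J_L(\omega)=\operatorname{Im}G_L(\omega)\quad(\omega\in\mathbb R^d).$$

For feasible $L$ we have $G_L=\frac12\nabla Y+jJ_L$ on $\mathbb R^d$. For a solution, $J_x=|X|^2\nabla\arg X$ is the *phase current*. The *signature* of $L$ is

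$$\mathcal S(L)=\begin{cases}J_L|_U\in\mathbb R^{dM}&\text{(discrete)},\\[2pt] \big(\partial_i(J_{L,i}/y)\big)_{i\le d}\in L^2(U;\mathbb R^d)&\text{(continuous)}.\end{cases}$$

It is linear in $R(L)$.

> **Algorithm 1: Convex Phase Retrieval**
>
> 1. Input the data $y$ and a vector $\gamma$ in the signature space.
> 2. Minimize $\langle\gamma,\mathcal S(L)\rangle$ over feasible level-two functionals $L$.
> 3. If $R(L)=xx^*$ has rank one, return $x$.

Any returned $x$ solves (PR), because $L[|X(\omega)|^2]=y(\omega)$.

### 2.3. Proof of Correctness

The first ingredient is local. In the discrete setting it does not assume that (PR) is solvable.

**Theorem 2.1 (Law of the vanishing order).** *Let $L$ be feasible. For each sheet $Z$, with $m=m_Z$, there are $\sigma_{Z,0},\dots,\sigma_{Z,m}\in\mathcal Q$ with the following properties. Write $\pi_{Z,a}=L[\sigma_{Z,a}]$ and $\nu_Z(L)=\sum_aa\,\pi_{Z,a}$.*

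*(a) $\sum_a\sigma_{Z,a}\equiv1$, $\ \sigma_{Z,a}\equiv\overline{\sigma_{Z,a}}$, and $\|\sigma_{Z,a}\|_L^2=\pi_{Z,a}$. In particular, $\pi_Z$ is a probability vector.*

*(b) $\sigma_{Z^*,a}\equiv\sigma_{Z,m-a}$. If $Z=Z^*$, then $m$ is even and $\sigma_{Z,m/2}\equiv1$.*

*(c) For every $\ell$, the function $p\mapsto L[\sigma_{Z,a}X(p)\bar\ell\,]$ vanishes to order at least $a$ along $Z$.*

*(d) At every transversal $(p,\xi)$ of $Z$,*

$$\frac{\xi\cdot G_L(p+t\xi)}{Y(p+t\xi)}=\frac{\nu_Z(L)}t+O(1)\qquad(t\to0).$$

*Proof.* See Section 3. ∎

By (d), $\nu_Z(L)$ is a fixed multiple of a Taylor coefficient of $G_L$. It is therefore affine in $L$ and continuous on $\Sigma$. For a solution, $\nu_Z(x)$ is the order of $X$ along $Z$.

The second ingredient is global.

**Theorem 2.2 (From zeros to objects).** *Suppose $x_0\in\Sigma$, with transform $X_0$.*

*(a) If $Z\ne Z^*$ and $\nu_Z(x_0)\ge1$, there is a solution whose orders are those of $x_0$, except that $\nu_Z$ is lowered by one and $\nu_{Z^*}$ is raised by one.*

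*(b) Two feasible functionals have the same signature if and only if they have the same $\nu_Z$ for all $Z$.*

*(c) If $g\in H$ has transform $EX_0$, with $E$ entire and bounded on $\mathbb R^d$, then $g\in\mathbb Cx_0$. In the discrete setting, divisibility by $X_0$ suffices.*

*Proof.* See Section 4. ∎

Let $\mathcal Z$ contain one sheet from each pair $Z\ne Z^*$.

**Theorem 2.3 (Exactness).** *Let (PR) be any solvable instance, discrete or continuous, in any dimension. There are nonzero vectors $s_Z$, $Z\in\mathcal Z$, with the following property. Call $\gamma$ admissible if $\langle\gamma,s_Z\rangle\ne0$ for all $Z\in\mathcal Z$. For each admissible $\gamma$, the minimum in Algorithm 1 is attained, and there is a solution $x_\gamma$ such that every minimizer satisfies*

$$R(L)=x_\gamma x_\gamma^*.$$

A nondegenerate Gaussian $\gamma$ is admissible with probability one. If the object is determined up to the Fourier symmetries, then $x_\gamma$ is that object up to those symmetries.

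*Proof.* **Step 1: every mean is realized by true solutions.** The set $\Sigma$ is compact. Indeed, it is bounded, and weak convergence implies pointwise convergence of transforms. A weak limit of solutions is thus a solution of the same norm, so the convergence is strong.

Let $K=\prod_{Z\in\mathcal Z}[0,m_Z]$, with the product topology. By Theorem 2.1, $\nu(L)=(\nu_Z(L))_{Z\in\mathcal Z}$ lies in $K$ and determines the values on all other sheets.

By Theorem 2.2(a), $\nu(\Sigma)$ contains every integer point of $K$ that differs from $\nu(x_0)$ in finitely many coordinates. Convex combinations of these points are dense in $K$. The image under $\nu$ of the probability measures on $\Sigma$ is compact and convex, so it is all of $K$.

**Step 2: minimizers lie over a vertex.** By Theorem 2.2(b), $\mathcal S(L)$ is an injective affine function of $\nu(L)\in K$. Raising coordinate $Z$ by one therefore changes it by a fixed vector $s_Z\ne0$.

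Let $\gamma$ be admissible, and let $x_\gamma$ minimize the objective over $\Sigma$. By Theorem 2.2(a), every minimizer over $\Sigma$ has $\nu_Z=0$ when $\langle\gamma,s_Z\rangle>0$, and $\nu_Z=m_Z$ otherwise.

Each feasible $L$ has the same $\nu$, and hence the same objective value, as some probability measure $\mu$ on $\Sigma$. So $x_\gamma$ is optimal for the relaxation. If $L$ is also optimal, then $\mu$ is carried by minimizers, and $\nu(L)=\nu(x_\gamma)$.

**Step 3: the rank is one.** A law on $\{0,\dots,m_Z\}$ with mean $0$ or $m_Z$ is a point mass. With Theorem 2.1(a, b), this gives $\sigma_{Z,\nu_Z(x_\gamma)}\equiv1$ on every sheet.

A vector in the range of $R(L)$ has transform $L[X(p)\bar\ell\,]$ for some $\ell$. By Theorem 2.1(c), this transform is divisible by $X_\gamma$. On $\mathbb R^d$, Cauchy–Schwarz bounds its square modulus by $|X_\gamma|^2L[|\ell|^2]$. Theorem 2.2(c) now gives $R(L)=\lambda x_\gamma x_\gamma^*$, and the data force $\lambda=1$. ∎

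**Corollary 2.4 (Decision, convex hull, determinism).** *In the discrete setting:*

*(a) The relaxation is feasible if and only if (PR) is solvable.*

*(b) For solvable data, the feasible currents form a parallelepiped, equal to the convex hull of the currents of the solutions.*

*(c) For solvable data, Algorithm 1 succeeds for at least one of the vectors $\gamma=(1,s,\dots,s^{dM-1})$, $s=1,\dots,dMN$.*

*Proof.* (a) A solution gives a feasible functional. Conversely, let $L$ be feasible. Then $Y=L[|X|^2]\ge0$ on $\mathbb R^d$, and the self-conjugate factors of $Y$ have even multiplicity.

Let $A$ be the product of the factors in $\mathcal Z$ to their full multiplicities and the self-conjugate factors to half of theirs. Then $Y/(AA^*)$ is a monomial that is nonnegative on $\mathbb R^d$, hence a positive constant. The widths of $A$ are half those of $Y$, so a shifted multiple of $A$ solves (PR).

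(b) This is contained in Steps 1 and 2.

(c) We have $|\mathcal Z|\le\sum_i(n_i-1)<N$, and each hyperplane $s_Z^\perp$ contains fewer than $dM$ of the listed vectors. ∎

Part (a) is a semidefinite criterion for a trigonometric polynomial in $d$ variables to be a single square $|X|^2$. For $d=1$, the Fejér–Riesz theorem says that nonnegativity suffices.

**Theorem 2.5 (Stability).** *Let $y$ be solvable discrete data with known tight box, and let $\gamma$ be admissible. Given $\|\tilde y-y\|_2\le\delta\le1$, let $L$ minimize $\langle\gamma,\mathcal S(L)\rangle$ over level-two functionals with*

$$L\Big[\sum_{\omega\in U}\big(|X(\omega)|^2-\tilde y(\omega)\big)^2\Big]\le\delta^2 .$$

*Then $\|R(L)-x_\gamma x_\gamma^*\|\le C\delta^\alpha$, where $C$ and $\alpha>0$ depend only on $y$ and $\gamma$. If $Y$ is squarefree, as it is for almost every object, one can take $\alpha=1$.*

*Proof.* See Section 5.1. ∎

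**Theorem 2.6 (Discretization).** *In the continuous setting, let $\gamma$ be admissible. Let $H_h\subset H$ consist of the functions that are constant on the cells of a grid of mesh $h$. Let $L_h$ minimize $\langle\gamma,\mathcal S(L)\rangle$ over level-two functionals on $H_h$ with*

$$L[\|x\|^4]\le\rho^2,\qquad L\Big[\int_U(|X|^2-y)^2\Big]\le h.$$

*These finite semidefinite programs are feasible for small $h$, and $R(L_h)\to x_\gamma x_\gamma^*$ in trace norm as $h\to0$.*

*Proof.* See Section 5.2. ∎

### 2.4. Sparse Objects and Smaller Programs

For irreducible objects, the box can be replaced by any finite set $S\subset\mathbb Z^d$. Take $H=\mathbb C^S$, and call $L$ feasible if every coefficient of $XX^*-Y$ is $\equiv0$. The size of this program is polynomial in $|S|$, and the proof of Theorem 2.1 applies unchanged.

**Theorem 2.7 (Arbitrary supports).** *Let $s_-$ and $s_+$ be the lexicographically first and last points of $S$. Let $x_0\in\mathbb C^S$ be nonzero at both, with $X_0$ an irreducible Laurent polynomial over $\mathbb C$. Let $\tilde x_0$ have transform $z^{s_-+s_+}X_0^*$. If $\tilde x_0$ is supported in $S$, the feasible second moments form exactly the segment from $x_0x_0^*$ to $\tilde x_0\tilde x_0^*$. Otherwise $x_0x_0^*$ is the only one.*

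*Proof.* If $EX_0$ or $E\tilde X_0$ is supported in $S$ for a Laurent polynomial $E$, then comparing first and last exponents shows that $E$ is constant.

Let $Z=\{X_0=0\}$. If $Z=Z^*$, then Theorem 2.1(b, c) shows that every column of $R(L)$ is a multiple of $x_0$, and we are done.

Otherwise put $\sigma=\sigma_{Z,1}$, so that $1-\sigma\equiv\sigma_{Z^*,1}$. Split

$$R(L)=L[\sigma xx^*]+L[(1-\sigma)xx^*].$$

Both terms are Hermitian by Theorem 2.1(a). By Theorem 2.1(c), their columns are multiples of $x_0$ and $\tilde x_0$ respectively. Since $\|x\|^2\equiv\rho$, their traces are $\rho\pi_{Z,1}$ and $\rho\pi_{Z,0}$. The second term is zero if $\tilde x_0$ does not fit in $S$. Conversely, mixtures of solutions are feasible. ∎

For a nonnegative object with $k$ nonzero pixels, we may take $S$ to be the lexicographically nonnegative part of the support of its autocorrelation. Every such object with irreducible transform is thus recovered by a semidefinite program of size polynomial in $k$. This holds whatever the field of view, and however many pairwise differences coincide. Dense factorization has cost growing with the field of view, while lacunary methods such as [22] find factors of bounded degree.

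On a box, the semidefinite blocks can also be made much smaller. Let $\mathcal G$ be the space of $d$-tuples of Laurent polynomials with exponents $|k|<n$ whose $i$th entry has no term with $k_i=1-n_i$. It contains every $G_L$ and has dimension at most $dM$. We view its elements as one-forms.

**Proposition 2.8 (Blocks of order $n_i^2+1$).** *Let $Y$ be solvable and squarefree, and fix $\omega^0\in\mathbb R^d$. Impose the following conditions on $G\in\mathcal G$:*

1. *The Ruppert–Gao equation $Y\,dG=dY\wedge G$ holds.*
2. *For each $i$, the restriction of $G_i$ to the line $\omega^0+te_i$ equals $G_{L_i}$, for some feasible level-two functional $L_i$ of the one-dimensional problem with data $Y(\omega^0+te_i)$.*

*For almost every $\omega^0$, this convex set equals $\{G_L:L\text{ feasible}\}$. At a vertex, the linear equation $Y\nabla X=XG$ determines a solution of (PR) up to a scalar.*

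*Proof.* See Section 4.1. ∎

For square images these blocks have order at most $N+1$, essentially that of PhaseLift.

## 3. Vanishing Orders from Degree-Four Positivity

The order of a product of two power series is the sum of their orders. The following lemma shows that level-two functionals respect this fact.

**Lemma 3.1.** *Let $L$ be a level-two functional. Let $u_0,\dots,u_m$ and $v_0,\dots,v_m$ be linear functionals, and let $c\ne0$. Suppose that*

$$\sum_{a+b=k}u_a\bar v_b\equiv0\quad(k<m),\qquad\sum_{a+b=m}u_a\bar v_b\equiv c. \tag{3.1}$$

*Then the forms $\sigma_a=u_a\bar v_{m-a}/c$ are pairwise orthogonal, and*

$$\sum_a\sigma_a\equiv1,\qquad\sigma_a\equiv\bar\sigma_a,\qquad\|\sigma_a\|_L^2=L[\sigma_a],\qquad L[\sigma_au_b\bar\ell\,]=0\quad(b<a).$$

*Proof.* Fix $k\le m$, and suppose inductively that $u_a\bar v_b\equiv0$ whenever $a+b<k$. By (1.1), also $u_av_b\equiv0$ in that range. Put $q_a=u_a\bar v_{k-a}$. For $a<a'$ we have $a+(k-a')<k$, so Cauchy–Schwarz in $\mathcal Q'$ and in $\mathcal Q$ gives

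$$\begin{aligned}L[q_a\bar q_{a'}]&=L\big[(u_av_{k-a'})\,\overline{(u_{a'}v_{k-a})}\big]=0,\\ L[q_aq_{a'}]&=L\big[(u_a\bar v_{k-a'})\,(u_{a'}\bar v_{k-a})\big]=0.\end{aligned} \tag{3.2}$$

If $k<m$, the $q_a$ are orthogonal and their sum is null. Hence each is null, and the induction continues.

If $k=m$, multiply $\sum_b\sigma_b\equiv1$ and its conjugate by $\sigma_a$, and apply $L$. By (3.2),

$$L[\sigma_a]=L[\sigma_a^2]=L[|\sigma_a|^2].$$

Therefore $\|\sigma_a-\bar\sigma_a\|_L^2=2L[|\sigma_a|^2]-2\operatorname{Re}L[\sigma_a^2]=0$.

Finally, for $b<a$, the product $c\,\sigma_au_b\bar\ell=(u_b\bar v_{m-a})(u_a\bar\ell)$ has a null first factor. ∎

*Proof of Theorem 2.1.* For $q\in\mathcal Q$, the function

$$p\mapsto L\big[(X(p)X^*(p)-Y(p))\,q\big]$$

is entire and vanishes on $U$. In the discrete setting it is a trigonometric polynomial with frequencies $|k|<n$. In both settings it therefore vanishes identically. Hence every Taylor coefficient of $XX^*-Y$, at every complex point, is null.

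Let $(p,\xi)$ be a transversal of $Z$, and expand

$$X(p+t\xi)=\sum_au_at^a,\qquad X(\bar p+t\bar\xi)=\sum_bv_bt^b,\qquad Y(p+t\xi)=ct^m+O(t^{m+1}).$$

Here $c\ne0$ and $X^*(p+t\xi)=\sum_b\bar v_bt^b$. Thus (3.1) holds, and Lemma 3.1 produces forms $\sigma_a(p,\xi)$.

The quantities $u_a$, $\bar v_b$ and $c$ depend holomorphically on $(p,\xi)$. For real-valued $q\in\mathcal Q$, the function $L[\sigma_a(p,\xi)q]$ is thus holomorphic. It is real because $\sigma_a\equiv\bar\sigma_a$. Since the transversals of $Z$ form a connected manifold, it is constant. Real-valued forms span $\mathcal Q$, so

$$\sigma_a(p,\xi)\equiv\sigma_a(p',\xi')$$

for any two transversals of $Z$. Let $\sigma_{Z,a}$ be any one of these forms.

Parts (a) and (c) now follow from Lemma 3.1.

For (b), passing from $(p,\xi)$ to $(\bar p,\bar\xi)$ exchanges $u$ with $v$ and conjugates $c$. Hence $\sigma_{Z^*,a}\equiv\overline{\sigma_{Z,m-a}}\equiv\sigma_{Z,m-a}$. If $Z=Z^*$ and $a\ne m-a$, then $\sigma_{Z,a}$ and $\sigma_{Z,m-a}$ are both equivalent and orthogonal, so they are null. The forms sum to $1$, so $m$ is even and $\sigma_{Z,m/2}\equiv1$.

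For (d), the proof of Lemma 3.1 showed that $u_a\bar v_b\equiv0$ for $a+b<m$. So

$$\xi\cdot G_L(p+t\xi)=\sum_{a,b}a\,L[u_a\bar v_b]\,t^{a+b-1}=c\,\nu_Z(L)\,t^{m-1}+O(t^m).\qquad∎$$

## 4. From Zeros to Objects

We prove Theorem 2.2, beginning with the steps of part (b) that are common to both settings.

By interpolation or analytic continuation, the signature determines the meromorphic functions $\partial_i(G_{L,i}/Y)$. Every sheet has a transversal of the form $(p,e_i)$. Along it, the $i$th function equals $-\nu_Z(L)t^{-2}+O(1)$. So the signature determines every $\nu_Z$.

Conversely, suppose that $L$ and $L'$ have the same $\nu_Z$ for all $Z$, and put $D=G_L-G_{L'}$. By Theorem 2.1(d), $\xi\cdot D$ has order at least $m_Z$ along $Z$ for all $\xi$ in a nonempty open set, and hence for all $\xi$. Thus

$$E=D/Y\ \text{ is entire.} \tag{4.1}$$

### 4.1. Discrete Objects

The width of a Laurent polynomial in $z_i$ is the difference between its largest and smallest exponents of $z_i$. Widths add under multiplication. The $i$th entry of an element of $\mathcal G$ is zero or has width less than $2n_i-2$, which is the width of $Y$. Consequently

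$$\text{the only element of }\mathcal G\text{ divisible by }Y\text{ is }0. \tag{4.2}$$

With (4.1), this proves (b).

For (c), $X_0$ already fills the box in every direction, so the quotient must be constant.

For (a), let $A$ be the irreducible polynomial defining $Z$, and let $k$ be its vector of degrees. Then $X_0z^kA^*/A$ is supported in the same box, has the same modulus on $\mathbb R^d$, and has the required orders. ∎

*Proof of Proposition 2.8.* Every $G_x$ with $x\in\Sigma$ satisfies both conditions. By convexity and Corollary 2.4(b), so does every feasible $G_L$.

Conversely, condition 1 says that $G/Y$ is closed. Near a smooth point of $Z=\{f=0\}$, a closed form with a simple pole equals $\nu_Z\,df/f$ plus a holomorphic form, with $\nu_Z$ constant along $Z$.

The polynomial defining $Z$ involves some variable $z_i$. It is then coprime to $\partial_iY$, since $Y$ is squarefree. Their resultant in $z_i$ and the extreme coefficients in $z_i$ are nonzero at almost every $\omega^0$. For such $\omega^0$, the $i$th line meets $Z$ at a simple zero of $Y(\omega^0+te_i)$.

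Apply Theorem 2.1 to $L_i$ at this zero and its conjugate. It gives $\nu_Z\in[0,1]$ and $\nu_{Z^*}=1-\nu_Z$. Choose a measure $\mu$ on $\Sigma$ with these means. Then $Y$ divides $G-G_\mu$, so $G=G_\mu$ by (4.2).

At a vertex, $G=G_{x_0}$ for some $x_0\in\Sigma$, and the equation $Y\nabla X=XG$ says that $X/X_0$ is constant. ∎

### 4.2. Continuous Objects

We use the following classical results.

**(E1)** Let $F\not\equiv0$ be entire of exponential type on $\mathbb C$ and bounded on $\mathbb R$. Its nonzero zeros satisfy $\sum|\operatorname{Im}(1/\zeta_k)|<\infty$. For $\operatorname{Im}\zeta>0$,

$$\log|F(\zeta)|=P[\log|F|](\zeta)+\log|\mathcal B(\zeta)|+\tau_+(F)\operatorname{Im}\zeta .$$

Here $P$ is the Poisson integral and $\mathcal B$ is the Blaschke product of the zeros in that half-plane. The lower half-plane gives a number $\tau_-(F)$ in the same way. If $F$ is the transform of a function whose support has convex hull $[-b,b]$, then $\tau_\pm(F)=b$. See [19].

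**(E2)** (Krein.) If the quotient $F/F_0$ of two such functions is entire, it has exponential type $\max_\pm(\tau_\pm(F)-\tau_\pm(F_0))$. See [19].

**(E3)** (Lelong, Stoll.) A divisor in $\mathbb C^d$ contained in the divisor of a nonzero entire function of order at most one is itself the divisor of an entire function of order at most one. See [20, Chapter 3].

**(E4)** (Paley–Wiener, Plancherel–Pólya.) An entire function of exponential type that is square-integrable on $\mathbb R^d$ is the transform of a compactly supported function. See [21, Chapter III].

**Lemma 4.1.** *Let $F_0$ be as in (E1), with $\tau_\pm(F_0)=b$. Let $E$ be entire, with $|EF_0|\le Ce^{b|\operatorname{Im}\zeta|}$ and $\int_{\mathbb R}|E(t)|(1+t^2)^{-1}dt<\infty$. Then $E$ is constant.*

*Proof.* Suppose $E\not\equiv0$. By (E2), it has exponential type zero. If it had two zeros, counted with multiplicity, dividing them out would leave an integrable function of type zero. Such a function is identically zero. So by Hadamard's theorem, $E$ is a polynomial of degree at most one. The integrability condition excludes degree one. ∎

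Call a real line parallel to $e_i$ *full* if the restriction of $X_0$ to it has $\tau_\pm=b_i$. Almost every such line is full. Indeed, by tightness, each neighborhood of $b_i$ or $-b_i$ supports a test function $\phi$ with $\int\phi(t_i)x_0(t)\,dt_i\not\equiv0$. The transform of this integral in the remaining variables is entire, hence nonzero almost everywhere. Countably many neighborhoods suffice.

**Proof of (c).** By Lemma 4.1, $E$ is constant on every full line. So all its partial derivatives vanish.

**Proof of (b).** Restrict all functions to a full line in direction $e_i$, with coordinate $\zeta=t+js$. On it, $\tau_\pm(Y)=2b_i$.

Put $\Phi(\zeta)=L[|X(\zeta)|^2]$. This is the squared norm of a holomorphic function with values in a Hilbert space, so $\log\Phi$ is subharmonic. Moreover, $\Phi\le Ce^{2b_i|s|}$, and $\Phi=Y$ on $\mathbb R$. The Poisson majorant and (E1), applied to $Y$, give

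$$\log\Phi(t\pm js)\le P[\log Y](\zeta)+2b_is=\log|Y(\zeta)|-\log|\mathcal B(\zeta)|\qquad(s>0).$$

Equality holds at $s=0$. At a real point with $Y(t)>0$, we have $\partial_s\Phi=-2J_{L,i}$ and $\partial_s\log|Y|=0$. Differentiating the two inequalities at $s=0$ gives

$$\frac{|J_{L,i}(t)|}{Y(t)}\le\psi(t):=\sum_k\frac{\operatorname{Im}\zeta_k}{|t-\zeta_k|^2},$$

where $\zeta_k$ are the zeros of $Y$ in the upper half-plane. The Blaschke condition and the finite type of $Y$ imply

$$\int_{\mathbb R}\frac{\psi(t)}{1+t^2}\,dt=\pi\sum_k\frac{1+\operatorname{Im}\zeta_k}{|\zeta_k+j|^2}<\infty .$$

The same bound holds for $L'$. So the function in (4.1) satisfies $|E_i|=|J_{L,i}-J_{L',i}|/Y\le2\psi$ on $\mathbb R$. Also $|E_iY|=|D_i|\le Ce^{2b_i|s|}$. By Lemma 4.1, $E_i$ is constant on the line. Hence $\partial_iE_i=0$ everywhere, which says that the signatures agree.

**Proof of (a).** By (E3), choose an entire function $A$ of order at most one with divisor $Z$. The function $W=X_0A^*/A$ is entire, has the required orders, and satisfies $|W|=|X_0|$ on $\mathbb R^d$. It remains to control its growth.

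Fix a real point $\omega_0$ with $X_0(\omega_0)\ne0$. For a real unit vector $\xi$, put $F(\zeta)=X_0(\omega_0+\zeta\xi)$. Then

$$|F(\zeta)|\le Ce^{\tau|\operatorname{Im}\zeta|}, \tag{4.3}$$

with $C$ and $\tau$ independent of $\xi$. The zeros $\zeta_k$ of $A(\omega_0+\zeta\xi)$ are among those of $F$, with multiplicity. Hadamard's theorem and the summability in (E1) give

$$W(\omega_0+\zeta\xi)=e^{j(\alpha+\beta\zeta)}F_1(\zeta),\qquad F_1(\zeta)=F(\zeta)\prod_k\frac{1-\zeta/\bar\zeta_k}{1-\zeta/\zeta_k},$$

with $\alpha$ and $\beta$ real.

The product of $F$ with any finite partial product is entire, has type at most $\tau$, and has modulus $|F|$ on $\mathbb R$. By Phragmén–Lindelöf it obeys (4.3), and hence so does $F_1$. Differentiating at $\zeta=0$ and using Cauchy's estimate,

$$|\beta|\,|X_0(\omega_0)|\le|\nabla W(\omega_0)|+Ce^\tau .$$

So $\beta$ is bounded uniformly in $\xi$, and $|W(\omega_0+\zeta\xi)|\le Ce^{\tau'|\zeta|}$ for a fixed $\tau'$.

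The homogeneous part of degree $k$ of $W$ at $\omega_0$ is therefore at most $C(e\tau'/k)^k$ on the real unit sphere. By polarization, it is at most $(2e)^k$ times that on the complex unit sphere. Thus $W$ has exponential type.

By (E4), $W$ is the transform of a compactly supported function with the same autocorrelation as $x_0$. By the Titchmarsh–Lions theorem, this function has the same widths as $x_0$. A translate of it lies in $H$. ∎

## 5. Noise, Discretization, and the First Level

### 5.1. Stability under Noise

*Proof of Theorem 2.5.* The solution $x_\gamma$ satisfies the noisy constraint. Together with the triangle inequality, this gives

$$L\Big[\sum_{\omega\in U}(|X(\omega)|^2-y(\omega))^2\Big]\le4\delta^2,\qquad\langle\gamma,\mathcal S(L)\rangle\le\langle\gamma,\mathcal S(x_\gamma)\rangle. \tag{5.1}$$

By interpolation, every coefficient of $XX^*-Y$ has seminorm $O(\delta)$. This includes the constant coefficient $\|x\|^2-\rho$, so all moments of $L$ are bounded.

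The supremum of $\|R(L)-x_\gamma x_\gamma^*\|$ under (5.1) is a bounded semialgebraic function of $\delta$. By compactness and Theorem 2.3 it tends to zero. It is therefore $O(\delta^\alpha)$ for some $\alpha>0$.

Now let $Y$ be squarefree. Then no sheet is self-conjugate. The estimates below are uniform on compact sets of transversals.

**Approximate laws.** Define $u_a$, $v_b$, $c$ and $\sigma_a$ as in Section 3, with $m=1$. The forms $u_0\bar v_0$ and $\sigma_0+\sigma_1-1$ have seminorm $O(\delta)$. Identity (1.1) and the first regrouping in (3.2) give $L[\sigma_0\bar\sigma_1]=O(\delta)$. Hence

$$L[\sigma_a]=\|\sigma_a\|_L^2+O(\delta)\qquad(a=0,1). \tag{5.2}$$

The holomorphic function $L[\sigma_1(p,\xi)]$ thus has imaginary part $O(\delta)$. By the Schwarz integral formula on small discs, its derivatives are $O(\delta)$. Integrating along paths gives numbers $\nu_Z\in[0,1]$, with $\nu_{Z^*}=1-\nu_Z$, such that $L[\sigma_1]=\nu_Z+O(\delta)$ on transversals of $Z$.

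**The laws are nearly certain.** Choose a measure $\mu$ on $\Sigma$ with means $\nu_Z$. Since $\xi\cdot G_L(p)=cL[\sigma_1]$, we have $\xi\cdot(G_L-G_\mu)(p)=O(\delta)$ at transversals. By (4.2), these evaluations separate the points of $\mathcal G$. This space is finite-dimensional, so finitely many of them suffice. Therefore $G_L=G_\mu+O(\delta)$, and (5.1) yields

$$\sum_{Z\in\mathcal Z}|\langle\gamma,s_Z\rangle|\,|\nu_Z-\nu_Z(x_\gamma)|=\langle\gamma,\mathcal S(\mu)-\mathcal S(x_\gamma)\rangle\le O(\delta).$$

On every sheet where $X_\gamma$ vanishes, it follows that $L[\sigma_0]=O(\delta)$. By (5.2), $\|1-\sigma_1\|_L=O(\sqrt\delta)$ there.

**Removing the square root.** Fix a transversal of such a sheet, and let $\eta=\sup_{\|\ell\|\le1}|L[u_0\bar\ell\,]|$. Write

$$L[u_0\bar\ell\,]=c^{-1}L[(u_0\bar v_0)(u_1\bar\ell)]+L[u_0\bar\ell\,(1-\sigma_1)].$$

The first term is $O(\delta)$. For the second, note that

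$$\|u_0\bar\ell\|_L^2\le L[|u_0|^2\|x\|^2]=\rho L[|u_0|^2]+O(\delta)=O(\eta+\delta).$$

Thus $\eta\le C\delta+C\sqrt{\delta(\eta+\delta)}$, and so $\eta=O(\delta)$.

By Theorem 2.2(c), finitely many of these functionals $u_0=X(p)$ span the annihilator of $x_\gamma$. Hence $\Pi R(L)=O(\delta)$, where $\Pi$ projects onto $x_\gamma^\perp$. Since $R(L)$ is Hermitian with trace $\rho+O(\delta)$, the theorem follows. ∎

### 5.2. Convergence under Grid Refinement

*Proof of Theorem 2.6.* Let $P_h$ be the orthogonal projection onto $H_h$. The transform of $P_hx_\gamma$ differs from $X_\gamma$ by $O(h)$ on $U$, and $\|P_hx_\gamma\|^2\le\rho$. So $P_hx_\gamma$ is feasible for small $h$. Its objective value tends to that of $x_\gamma$.

View $L_h$ as a functional on polynomials over $H$, by restricting them to $H_h$. Its values on quadratic and quartic products are bounded by $\rho\prod\|\ell_i\|$ and $\rho^2\prod\|\ell_i\|$ respectively. Since $H$ is separable, every sequence $h\to0$ has a subsequence along which $L_h$ converges pointwise to a level-two functional $L$.

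By dominated convergence, $L$ is feasible and its objective value is at most that of $x_\gamma$. Theorem 2.3 gives $R(L)=x_\gamma x_\gamma^*$. Thus $x_\gamma^*R(L_h)x_\gamma\to\rho^2$. The operators $R(L_h)$ are positive with trace at most $\rho$, so they converge to $x_\gamma x_\gamma^*$ in trace norm. ∎

### 5.3. Comparison with PhaseLift

The first level keeps only a matrix $R\succeq0$ that reproduces the data. The current is defined there too, so one can ask whether Algorithm 1 already works at that level. It does not.

**Proposition 5.1.** *Let $d\ge2$, and let $w$ be an interior pixel, meaning $0<w_i<n_i-1$ for all $i$. For almost every $x$ in a neighborhood of the unit impulse $e_w$, and for every $\gamma$, the first-level version of Algorithm 1 has a minimizer of rank greater than one. All these $x$ are Schwarz objects.*

*Proof.* Choose strictly positive probability weights on the box with mean $w$, and let $R_0$ be the corresponding diagonal matrix. Both $R_0$ and $e_we_w^*$ have intensity $1$ and current $w$. Hence

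$$xx^*-e_we_w^*+R_0$$

has the same intensity and current as $xx^*$. It is positive definite when $x$ is close to $e_w$. The same construction applies to the twin of $x$, which is also close to an interior impulse.

Almost every $x$ has full support and an irreducible transform [7]. Its only solutions, up to phase, are then itself and its twin. So whenever a rank-one matrix is a minimizer, a positive definite matrix is one too. ∎

## 6. Conclusions

Plain Fourier phase retrieval has an exact convex formulation in every dimension. The second level of the Lasserre hierarchy decides whether discrete data are solvable, describes the convex hull of the phase currents, and returns a solution for every discrete or continuous object. No logarithm of $X$ is taken, so real zeros and winding numbers cause no obstruction. For objectives in the current, no lower level suffices.

These results concern exactness and program size. They do not give the nearly linear running time sought in [1], and we report no numerical experiments. The constant in Theorem 2.5 depends on the object, and we have not bounded its growth with $N$. For supports other than a box, we have proved exactness only for irreducible discrete objects.
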